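\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{state}{Statement}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}

\title{Learning near-optimal Fourier sampling from reconstruction errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how to choose Fourier measurements for a given generative model so that their number is close to the smallest possible for that model. Sampling by local coherence optimizes only an upper bound, and can need order $n$ measurements in dimension $n$ when four suffice. We instead learn the sampling density by simulating reconstructions and raising the probabilities of the frequencies at which they err. For every bounded prior set we prove two guarantees. (1) Suppose that some non-adaptive scheme, with any decoder, has stability constant $K$ with $m$ measurements. For each integer $L$ we learn a density that uses $\widetilde O(m^{1+1/L})$ measurements and has stability constant $O(K)^L$ on typical signals. For polynomial $K$, this gives noiseless recovery from $O(m\log^3 n)$ measurements. (2) Compared with the best density of Euclidean stability constant $K$, we keep stability $O(K)$ and lose a factor arbitrarily close to $K^2$ in the number of measurements. Neither comparison depends on the latent dimension, depth or coherence of the model. We prove that the exponent $1+1/L$ and the factor $K^2$ are optimal for learners that access the model through optimization queries.
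\end{abstract}

\section{Introduction}

In compressed sensing, a signal that lies in or near a prior set $\V\subseteq\R^n$ is to be recovered from a small number of noisy linear measurements. Bora et al.~\cite{bora} proposed taking $\V$ to be the range of a neural network. A standard example is a \emph{$(k,d,n)$-generative network} \cite{coherence}: a map $G(z)=W^{(d)}\sigma(\cdots\sigma(W^{(1)}z))$ from $\R^k$ to $\R^n$, with $\sigma(t)=\max\{t,0\}$ and hidden widths between $k$ and $n$. In applications such as MRI, the measurements must be rows of a fixed unitary matrix $F\in\mathbb C^{n\times n}$, for instance the discrete Fourier transform (DFT). The designer chooses only which rows to acquire.

\begin{definition}[Density and Mask]
A \emph{mask} is a set $S\subseteq[n]$, and a \emph{density} is a vector $p\in[0,1]^n$. We write $S\sim p$ if each $j$ belongs to $S$ independently with probability $p_j$, so that $\E|S|=\|p\|_1$. The \emph{preconditioned seminorm} on $\mathbb C^n$ is given by $\|y\|_{S,p}^2:=\sum_{j\in S}|y_j|^2/p_j$.
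\end{definition}

Berk, Brugiapaglia, Plan, Scott, Sheng and Y{\i}lmaz~\cite{source} adapt the sampling to $G$ through the \emph{local coherences} $\alpha_j$. Here $\alpha_j$ is the supremum of $|(Fv)_j|$ over unit vectors $v$ in a certain union of subspaces containing $\V-\V$. They draw rows with probabilities proportional to $\alpha_j^2$ and show that about $kd\|\alpha\|_2^2$ draws suffice. Two difficulties remain. First, no efficient way to compute $\alpha$ is known for realistic networks, so their experiments use a heuristic estimate. Second, their probabilities minimize a sufficient condition, which may be far from necessary (Proposition~\ref{prop:gap}).

We address the underlying design problem: \emph{given a model, find a sampling scheme that is nearly as good as the best one for that model.} We assume only that reconstructions can be simulated.

\begin{definition}[Trial]
Fix a distribution $\D$ on $\V$ and a \emph{solver}, meaning any randomized rule that maps $(x,S,p)$ to a point $\hat x\in\V$. A \emph{trial} at the density $p$ draws $x\sim\D$ and $S\sim p$ independently, runs the solver, and records $S$ and the \emph{error} $u:=F(\hat x-x)$.
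\end{definition}

A typical solver adds noise and model mismatch to $x$, measures the result on $S$, and fits a latent code by gradient descent. It need not find a global minimum. Another solver might search for the point of $\V$ that is hardest to tell apart from $x$. We compare what can be learned from trials with the following class of competitors.

\begin{definition}[Stable Scheme]\label{def:scheme}
Let $K\ge1$. A \emph{$K$-stable scheme with $m$ measurements} for $\V$ is a random pair $(\Omega,\Psi)$, consisting of a mask with $\E|\Omega|\le m$ and a decoder $\Psi:\mathbb C^\Omega\to\R^n$, such that for each fixed $v\in\V$ and $e\in\mathbb C^n$,
\[
\Prob\Big\{\big\|F\big(\Psi((Fv+e)_\Omega)-v\big)\big\|_\infty\le K\|e\|_\infty\Big\}\ge\tfrac34 .
\]
\end{definition}

The mask may be deterministic or have arbitrarily dependent entries, and the decoder need not be efficient. A scheme with the Euclidean error bound $K\|e\|_2$ is $K\sqrt n$-stable in this sense.

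We show that about $m$ trials, up to logarithmic factors, suffice to learn a density whose size is within a polylogarithmic factor of any such scheme. The price is a larger stability constant, and we determine the optimal trade-off between size and stability. When the competitor also samples its rows independently, a second rule preserves Euclidean stability up to a constant. In particular, it comes within an absolute constant of the best density that has the restricted isometry property (RIP).

\paragraph{Prior Work}
Local coherence sampling was developed for sparse signals \cite{puy,krahmer} and then for generative and other nonlinear models \cite{source,cs4ml}. Later work adds denoising guarantees \cite{denoise}, partially deterministic masks \cite{bernoulli}, conditional generators \cite{delise} and diffusion priors \cite{dps}. The sample complexities in this line of work are expressed through coherences or Christoffel functions, and are not compared with the best scheme for the given model. For linear spaces, Herremans and Adcock~\cite{refine} compute the Christoffel density by iterative refinement. Jalal et al.~\cite{jalal} prove instance optimality for arbitrary priors, using Gaussian measurements.

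Masks are also learned from data. The problem is tractable for linear decoders \cite{baldassarre}, and greedy search is used for nonlinear ones \cite{gozcu}. Placing samples where the reconstruction error is large is an established heuristic in MRI, used by Ravishankar and Bresler~\cite{ravishankar} and by Zibetti, Herman and Regatte~\cite{zibetti}. Our rules are versions of this heuristic. To our knowledge, they are the first for general nonlinear priors whose approximation factors do not grow with the complexity of the prior.

Our first rule uses the doubling update of Littlestone~\cite{littlestone} and Br\"onnimann and Goodrich~\cite{bg}. The analysis of \cite{bg} for hitting sets loses a factor of the VC dimension. Likewise, competitive active learning over a finite class loses the logarithm of its size \cite{pricezhou}. We avoid such losses through a counting argument, in the spirit of cut counting \cite{karger}, combined with a choice among scales. Our second rule is a fractional analogue of the covering algorithm of Bar-Yehuda and Even~\cite{bye}, and we analyze it by a coupling. The query lower bounds hide a random set from the learner, as in \cite{svitkina}. Our network examples use a gadget similar to one in \cite{kamath}.

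\paragraph{Notation}
Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $y_J$ for the restriction of $y$ to $J\subseteq[n]$, and $p(J):=\sum_{j\in J}p_j$. The probability simplex is $\Delta^{n-1}$. The letter $C$ denotes an absolute constant that may change between appearances. All maps and events are assumed measurable.

\section{Main Results}

Both learning rules run in the same loop. A rule specifies an initial density, which trials count as failures, and an update.

\begin{definition}[Training Loop]
Fix $\varepsilon,\xi\in(0,1/2]$. At stage $t=1,2,\dots$, run $\ell_t:=\lceil 12\varepsilon^{-1}\log(4t^2/\xi)\rceil$ independent trials at the current density $p$. If fewer than $\varepsilon\ell_t/2$ of them fail, output $p$. Otherwise update $p$ using the first failed trial.
\end{definition}

\begin{definition}[Doubling Rule]
Fix $K\ge1$, $L\in\mathbb N$ and $\rho\in(0,1]$, and let $\Lambda:=16K$. Start from $p_j=1/n$. A trial fails if
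\begin{equation}\label{eq:fail}
\|u\|_\infty>\rho+4\Lambda^L\|u_S\|_\infty .
\end{equation}
To update, let $\tau(u)$ be the integer power of two with $\tau(u)/2<\|u\|_\infty\le\tau(u)$, and define
\[
J_i(u):=\{j:|u_j|>\tau(u)\Lambda^{-i}\},\qquad i=0,1,2,\dots
\]
Choose $i\in[L]$ to minimize $\dfrac{1+p(J_i(u))}{1+p(J_{i-1}(u))}$, and replace $p_j$ by $\min\{1,2p_j\}$ for all $j\in J_i(u)$.
\end{definition}

The rule does not use $m$, and it sees the model only through the errors $u$.

\begin{theorem}[Competing with Every Scheme]\label{thm:all}
Let $\V$ be a subset of the Euclidean unit ball that has a $K$-stable scheme with $m\in[1,n]$ measurements. Fix any distribution $\D$ on $\V$ and any solver, and let
\[
\beta:=L\log(2K)+\log\frac{n}{\varepsilon\xi}+\log\log\frac4\rho .
\]
The training loop with the doubling rule stops after at most $2m\lceil\log_2n\rceil$ updates. With probability at least $1-\xi$, its output satisfies
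\[
\|p\|_1\le C(\beta m)^{1+1/L}\log n
\]
and the following statement holds.
\begin{state}
With probability at least $1-\varepsilon$, a new trial at $p$ has
\[
\|F(\hat x-x)\|_\infty\le\rho+4(16K)^L\,\|(F(\hat x-x))_S\|_\infty .
\]
\end{state}
\end{theorem}

\begin{remark}[Recovery]\label{rmk:recovery}
Suppose that $b=Fx+e$ is observed on $S$, and that
\begin{equation}\label{eq:fit}
\|F\hat x-b\|_{S,p}\le\|Fx-b\|_{S,p}+\hat\varepsilon .
\end{equation}
This holds for any $\hat\varepsilon$-approximate solution of preconditioned least squares over $\V$. By the triangle inequality, $\|u_S\|_\infty\le\|u\|_{S,p}\le2\|e\|_{S,p}+\hat\varepsilon$. The theorem therefore bounds the recovery error in terms of the noise and the optimization error.
\end{remark}

\begin{remark}[Polylogarithmic overhead]
Take $L=\lceil\log n\rceil$. Either $(\beta m)^{1/L}\le\exp(1)$ or $\beta m>n\ge\|p\|_1$, so $\|p\|_1\le C\beta m\log n$. If $K$, $1/\varepsilon$, $1/\xi$ and $\log(1/\rho)$ are polynomial in $n$, then
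\[
\|p\|_1=O(m\log^3n),
\]
and training takes $O(\varepsilon^{-1}m\log^2n)$ trials. A solver that fits noiseless data exactly then has Euclidean error at most $\sqrt n\rho$ with probability at least $1-\varepsilon$. Here $\rho$ may be exponentially small.
\end{remark}

The second rule avoids the loss of stability when the competitor samples independently.

\begin{definition}[Additive Rule]
Fix $\Gamma\ge1$ and a step size $\theta\in(0,1]$. Start from $p=0$. A trial fails if $\|u\|_2>\Gamma\|u\|_{S,p}$. To update, add the normalized power spectrum of the error:
\[
p_j\leftarrow\min\Big\{1,\;p_j+\theta\,\frac{|u_j|^2}{\|u\|_2^2}\Big\},\qquad j\in[n].
\]
\end{definition}

\begin{theorem}[Competing with Every Density]\label{thm:density}
Fix any $\V\subseteq\R^n$, any distribution $\D$ on $\V$, any solver, and $K\ge1$. Let $W_1,\dots,W_n\ge0$ be independent random weights with $\E W_j\le1$ and $\sum_j\Prob(W_j>0)\le m$. Suppose that, with probability at least $1-\delta$ over $W$ and an independent $x\sim\D$,
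\begin{equation}\label{eq:bench}
\|v-x\|_2^2\le K^2\sum_{j}W_j\,|(F(v-x))_j|^2\qquad\text{for all }v\in\V .
\end{equation}
Assume that $\mu:=K^{-2}(1-4\delta/\varepsilon)-\Gamma^{-2}>0$, and let
\[
M:=\frac{(1+\theta)^2}{\mu}\Big(m+\log\frac2\xi\Big).
\]
With probability at least $1-\xi$, the training loop with the additive rule stops after at most $M/\theta$ updates, its output has $\|p\|_1\le M$, and a new trial at $p$ fails with probability at most $\varepsilon$.
\end{theorem}

The competitors include every preconditioned density $q$, for which $W_j=\mathbf 1\{j\in\Omega\}/q_j$ with $\Omega\sim q$, and every fixed mask with unit weights. The factor $(1+\theta)^2/\mu$ approaches $K^2$ as $\theta$, $\delta/\varepsilon$ and $K/\Gamma$ tend to zero. Sampling with replacement is covered as well.

\begin{corollary}\label{cor:rip}
Let $\pi\in\Delta^{n-1}$ and let $m\ge4\log(32/\varepsilon)$ be an integer. Let $A$ have $m$ independent rows, each equal to row $j$ of $F$ divided by $\sqrt{m\pi_j}$ with probability $\pi_j$. Suppose that, with probability at least $1-\varepsilon/32$, we have $\|Aw\|_2\ge\frac23\|w\|_2$ for all $w\in\V-\V$. Then, with probability at least $1-\xi$, the additive rule with $\Gamma=3$ and $\theta=1$ outputs $p$ with $\|p\|_1\le C(m+\log(2/\xi))$, and the following statement holds.
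\begin{state}
Suppose that the solver simulates a signal $x_0=x+x^\perp$ and data $b=Fx_0+\eta$, and satisfies \eqref{eq:fit}. With probability at least $1-\varepsilon$, a new trial has
\[
\|\hat x-x_0\|_2\le\|x^\perp\|_2+6\|Fx^\perp\|_{S,p}+6\|\eta\|_{S,p}+3\hat\varepsilon .
\]
\end{state}
\end{corollary}

\begin{remark}
For the range of a $(k,d,n)$-generative network, \cite{source} proves the hypothesis with $\pi_j=\alpha_j^2/\|\alpha\|_2^2$ and $m\ge C\|\alpha\|_2^2(kd\log(2n/k)+\log(2/\varepsilon))$. The additive rule therefore attains this bound without computing $\alpha$. If another $\pi$ gives the RIP with $O(kd)$ rows for the network at hand, the rule attains $O(kd)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:general} extends Theorem~\ref{thm:density} to uniform recovery, to block sampling, and to convex decoders such as $\ell_1$ minimization.
\end{remark}

\section{Lower Bounds}

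We show that the losses in both theorems are unavoidable, even with much stronger access to the model.

\begin{definition}[Query Learner]
A \emph{$T$-query learner} is a randomized algorithm of unlimited running time that knows $F$ and $\D$. It makes at most $T$ adaptive queries about a finite prior set $\V$. A query is an arbitrary function $\phi:\R^n\to\R$, and the answer is the lexicographically first minimizer of $\phi$ on $\V$. The learner then outputs a mask $S$.
\end{definition}

\begin{theorem}[The Exponent Is Optimal]\label{thm:stair}
Fix integers $L,T\ge1$ and $R\ge2$, and a real $K\ge1$. There are a size $n\le CLR^{L+1}$ and a distribution $\D$ with the following property, where $F$ is the DFT. For every $T$-query learner there is a finite subset $\V$ of the unit ball, containing the support of $\D$, such that:
\begin{enumerate}
\item $\V$ has a $2K$-stable scheme with a fixed mask of size $m\le CLR^L\log(2TR^L)$.
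\item With probability at least $1/2$ over the learner's mask $S$ and an independent $x\sim\D$, either $|S|>R^{L+1}/4$, or some $v\in\V$ satisfies
\[
\|F(v-x)\|_\infty=n^{-1/2}\ge K^{L+1}\|(F(v-x))_S\|_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The trade-off]
Fix a non-integer $t>1$, let $L=\lfloor t\rfloor$, and take a constant $K$ so large that $4(32K)^L\le K^t\le K^{L+1}/2$. Consider priors that have a $2K$-stable scheme with $m$ measurements. Ask a learner with polynomially many queries to ensure, with probability $3/4$, that
\[
\|F(v-x)\|_\infty\le n^{-1}+K^t\|(F(v-x))_S\|_\infty\qquad\text{for all }v\in\V .
\]
The doubling rule does this when its solver returns the worst $v$, which takes one query per trial. By Theorems~\ref{thm:all} and~\ref{thm:stair}, the worst-case number of measurements needed is $m^{1+1/\lfloor t\rfloor}$, up to logarithmic factors.
\end{remark}

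\begin{theorem}[The Factor $K^2$ Is Optimal]\label{thm:ratio}
Let $F$ be the identity.
\begin{enumerate}
\item Let $K>1$ and $0<c<1-K^{-2}$, and let $\D$ be the point mass at $0$. For every $T$-query learner there is a finite $\V\ni0$ for which a fixed mask of size $\lceil(K^{-2}+c)n\rceil$, with unit weights, satisfies \eqref{eq:bench}. Yet, with probability at least $1-(T+1)\exp(-2c^3n)$, the learner's mask either has more than $(1-c)n$ elements or does not distinguish $0$ from some other point of $\V$.
\item Let $r\ge2$. Given an $r$-uniform hypergraph with minimum vertex cover size $\nu$, one can build in polynomial time a $(2,2,n)$-generative network whose range $\V$ has two properties. Every mask that is injective on $\V$ contains a vertex cover. Some mask $\Omega$ of size $\nu+2$ satisfies $\|w\|_2^2\le r\|w_\Omega\|_2^2$ on $\V-\V$.
\end{enumerate}
\end{theorem}

A rotation transfers both constructions to any real orthogonal $F$, such as the Hadamard or cosine transform. Part 2 concerns uniform recovery with $K^2=r$ and known network weights. For every $c>0$, vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-c$ when $r\ge3$ \cite{dgkr}, and within $r-c$ under the Unique Games Conjecture \cite{khot}. Taking disjoint copies of the hypergraph makes the additive $2$ negligible, so the same hardness holds for mask design.

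Finally, the improvement over local coherence sampling can be of order $n$.

\begin{proposition}\label{prop:gap}
Let $F$ be the DFT and $n\ge8$. There is a $(2,2,n)$-generative network with range $\V$, and a mask $\Omega$ of size four, such that $\frac23\|w\|_2\le\|(Fw)_\Omega\|_2\le\|w\|_2$ on $\V-\V$. However, for each $x\in\V$, if at most $(n/2-3)/576$ rows are drawn with probabilities $\alpha_j^2/\|\alpha\|_2^2$, then all measurements of $x$ vanish with probability at least $1/2$.
\end{proposition}

For this network, Theorem~\ref{thm:density} learns a density with $\|p\|_1\le C\log(2/\xi)$.

\section{Conclusion}

The errors of a solver carry enough information to adapt the sampling to a model nearly optimally. One rule competes with every stable non-adaptive scheme, and another competes with every independent density while preserving Euclidean stability. Each has a matching query lower bound.

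Some limitations remain. The guarantees concern the signal distribution and solver used in training, apart from the uniform version of Theorem~\ref{thm:general}. We bound the number of solver calls but not their cost, and we have not tested the rules numerically. Converting Theorem~\ref{thm:all} to Euclidean norms costs a factor $n^{O(L)}$ in stability, and the best Euclidean trade-off is open. It would also be interesting to compete with masks chosen sequentially for each signal, or with the best denoising rate under Gaussian noise.

\begin{thebibliography}{99}
\small
\bibitem{cs4ml} B. Adcock, J. M. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. NeurIPS, 2023.
\bibitem{baldassarre} L. Baldassarre, Y.-H. Li, J. Scarlett, B. G\"ozc\"u, I. Bogunovic, V. Cevher. Learning-based compressive subsampling. arXiv:1510.06188.
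\bibitem{bye} R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms 2, 1981.
\bibitem{coherence} A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott, \"O. Y{\i}lmaz. A coherence parameter characterizing generative compressed sensing with Fourier measurements. arXiv:2207.09340.
\bibitem{source} A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng, \"O. Y{\i}lmaz. Model-adapted Fourier sampling for generative compressed sensing. arXiv:2310.04984.
\bibitem{bora} A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.
\bibitem{bg} H. Br\"onnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom. 14, 1995.
\bibitem{delise} A. DeLise, N. Dexter. Active learning for conditional generative compressed sensing. arXiv:2605.05435.
\bibitem{dgkr} I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34, 2005.
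\bibitem{gozcu} B. G\"ozc\"u et al. Learning-based compressive MRI. arXiv:1805.01266.
\bibitem{refine} A. Herremans, B. Adcock. Refinement-based Christoffel sampling for least squares approximation in non-orthogonal bases. arXiv:2510.08461.
\bibitem{jalal} A. Jalal, S. Karmalkar, A. G. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. arXiv:2106.11438.
\bibitem{kamath} A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.
\bibitem{karger} D. R. Karger. Random sampling in cut, flow, and network design problems. Math. Oper. Res. 24, 1999.
\bibitem{khot} S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. System Sci. 74, 2008.
\bibitem{krahmer} F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. IEEE Trans. Image Process. 23, 2014.
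\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.
\bibitem{denoise} Y. Plan, M. S. Scott, X. Sheng, \"O. Y{\i}lmaz. Denoising guarantees for optimized sampling schemes in compressed sensing. arXiv:2504.01046.
\bibitem{bernoulli} Y. Plan, M. S. Scott, \"O. Y{\i}lmaz. Partially deterministic sampling for compressed sensing with denoising guarantees. arXiv:2604.04802.
\bibitem{pricezhou} E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
\bibitem{puy} G. Puy, P. Vandergheynst, Y. Wiaux. On variable density compressive sampling. arXiv:1109.6202.
\bibitem{ravishankar} S. Ravishankar, Y. Bresler. Adaptive sampling design for compressed sensing MRI. IEEE EMBC, 2011.
\bibitem{dps} J. Rowbottom, N. Huang, C.-B. Sch\"onlieb, B. Adcock. Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions. arXiv:2605.06861.
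\bibitem{svitkina} Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. 40, 2011.
\bibitem{zibetti} M. V. W. Zibetti, G. T. Herman, R. R. Regatte. Fast data-driven learning of MRI sampling pattern for large scale problems. arXiv:2011.02322.
\end{thebibliography}

\newpage
\appendix
\renewcommand\thesection{A\arabic{section}}

The appendices give a generalization of Theorem~\ref{thm:density}, then the proofs of the theorems, and finally the proofs of the lemmas.

\section{Generalized Main Result}

The additive rule uses an error only through its normalized spectrum, so it applies in the following setting. Let $x$ be a random element of any space, and attach to each of its values a set $\mathcal A(x)\subseteq\Delta^{n-1}$. A \emph{generalized trial} at $p$ draws $x$ and $S\sim p$ independently. According to a fixed randomized rule, it then either passes, or fails and reports some $a\in\mathcal A(x)$ with
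\begin{equation}\label{eq:genfail}
\sum_{j\in S}a_j/p_j<\Gamma^{-2}.
\end{equation}
The update is $p_j\leftarrow\min\{1,p_j+\theta a_j\}$.

\begin{theorem}[Generalized Additive Rule]\label{thm:general}
Theorem~\ref{thm:density} holds for generalized trials, with \eqref{eq:bench} replaced by
\begin{equation}\label{eq:genbench}
\sum_jW_ja_j\ge K^{-2}\qquad\text{for all }a\in\mathcal A(x).
\end{equation}
\end{theorem}

Theorem~\ref{thm:density} is the case in which $\mathcal A(x)$ consists of the spectra $(|(Fw)_j|^2/\|w\|_2^2)_j$ of the nonzero $w\in\V-x$. Three other cases are useful.

\paragraph{Uniform recovery}
Let $\mathcal A$ consist of the spectra of all nonzero $w\in\V-\V$, and let a trial fail whenever one of them satisfies \eqref{eq:genfail}. The learned density then gives $\|w\|_2\le\Gamma\|Fw\|_{S,p}$ simultaneously on $\V-\V$, with probability at least $1-\varepsilon$. Each trial is one optimization over pairs of latent codes.

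\paragraph{Block sampling}
If the matrices $F_1,\dots,F_n$ satisfy $\sum_j\|F_jw\|_2^2=\|w\|_2^2$, take $a_j=\|F_jw\|_2^2/\|w\|_2^2$. This covers, for example, Cartesian lines in MRI.

\paragraph{Convex decoders}
For a regularizer $\mathcal R$, take the spectra of the nonzero $w$ with $\mathcal R(x+w)\le\mathcal R(x)$. Minimizing $\mathcal R$ subject to noiseless data either returns $x$ or produces such a $w$ with $(Fw)_S=0$. For the $\ell_1$ norm or anisotropic total variation, each trial is a linear program, and the guarantee is exact recovery with probability at least $1-\varepsilon$.

\section{Proof of Theorem~\ref{thm:all}}

Write $f(p)$ for the probability that a trial at $p$ fails. The first lemma applies to both rules. All lemmas are proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}[Reliability of the Stopping Test]\label{lem:stop}
With probability at least $1-\xi/2$, the training loop never outputs a density with $f(p)>\varepsilon$ and never updates a density with $f(p)\le\varepsilon/4$.
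\end{lemma}

Let $(\Omega,\Psi)$ be the stable scheme, and let $q_j:=\Prob(j\in\Omega)$, so that $q([n])\le m$. We will charge the cost of doubling $p$ on a set $J$ to $q(J)$. Note that $\emptyset=J_0(u)\subseteq J_1(u)\subseteq\cdots$.

\begin{lemma}[The Scheme Sees Every Error]\label{lem:seen}
If $u=F(v-x)$ for distinct $v,x\in\V$, then $q(J_1(u))\ge1/2$.
\end{lemma}

The next lemma is the key step. An error that the scheme sees in only a few places has a short description, because the decoder can rebuild it from those places. Let $Q:=(2\Lambda^{L+1}+1)^2$.

\begin{lemma}[Counting the Errors That Are Barely Seen]\label{lem:count}
Fix $x\in\V$, a power of two $\tau$, and integers $i\in[L]$ and $h\ge1$. The set
\[
\mathcal U(\tau,i,h):=\{u\in F(\V-x)\setminus\{0\}:\ \tau(u)=\tau,\ q(J_{i+1}(u))\le h\}
\]
has a $(\tau\Lambda^{-i}/4)$-net in $\ell_\infty$ with at most $2(nQ)^{4h}$ points.
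\end{lemma}

A random mask is unlikely to miss a fixed set of large $p$-mass. A union bound over the nets therefore controls every failure, however the solver selects it.

\begin{lemma}[Comparison of Masses at a Failure]\label{lem:compare}
Fix $x\in\V$, a density $p$ and $\zeta\in(0,1)$. Let
\[
\beta_0:=4\log(nQ)+\log\big(4L\log_2(4/\rho)/\zeta\big).
\]
With probability at least $1-\zeta$ over $S\sim p$, every $u\in F(\V-x)$ that satisfies \eqref{eq:fail} also satisfies
\[
p(J_i(u))\le2\beta_0\,q(J_{i+1}(u))\qquad\text{for }i=0,1,\dots,L .
\]
\end{lemma}

We now prove the theorem. In a failed trial, $\|u_S\|_\infty<\tau(u)\Lambda^{-L}/4$. Hence the doubled set is disjoint from $S$, and all its indices have $p_j<1$. Since $p_j$ starts at $1/n$, each index is doubled at most $\lceil\log_2n\rceil$ times. If $J^{(t)}$ is the set doubled at stage $t$, then
\begin{equation}\label{eq:budget}
\sum_tq(J^{(t)})\le m\lceil\log_2n\rceil .
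\end{equation}
Each term is at least $1/2$ by Lemma~\ref{lem:seen}. This gives the bound on the number of updates.

Since $m\le n$, the total number of trials is at most a deterministic number $T_0\le C\varepsilon^{-1}n\log n\log(n/\xi)$. Take $\zeta=\xi/(2T_0)$, so that $1\le\beta_0\le C\beta$. Apply Lemma~\ref{lem:compare} to each trial, conditionally on the past and on its signal $x$. With probability at least $1-\xi/2$, the conclusion holds in all trials.

Work on this event, and consider an update with level sets $J_0,J_1,\dots$. The $L$ ratios in the doubling rule have product $1+p(J_L)\le1+2\beta_0m\le3\beta_0m$. The chosen index $i$ therefore satisfies
\[
p(J_i)\le(3\beta_0m)^{1/L}\big(1+p(J_{i-1})\big)\le(3\beta_0m)^{1/L}(2+2\beta_0)\,q(J_i),
\]
where the last step uses $1\le2q(J_i)$ and Lemma~\ref{lem:compare}. The update raises $\|p\|_1$ by at most $p(J_i)$. Summing with \eqref{eq:budget}, we get
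\[
\|p\|_1\le1+4\beta_0m(3\beta_0m)^{1/L}\lceil\log_2n\rceil\le C(\beta m)^{1+1/L}\log n .
\]
By Lemma~\ref{lem:stop}, the output has $f(p)\le\varepsilon$ outside a further event of probability at most $\xi/2$. \qed

\section{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:rip}}

Now let $q_j:=\Prob(W_j>0)$. The next lemma says that a failure has, on average, a fixed share of its energy on the indices that are sampled less often than the competitor samples them.

\begin{lemma}[Failures Locate Undersampled Frequencies]\label{lem:couple}
Let $p$ be a density with $f(p)>0$, and let $B:=\{j:p_j<q_j\}$. For a generalized trial at $p$,
\[
\E\Big[\sum_{j\in B}\min\{a_j,q_j\}\ \Big|\ \text{failure}\Big]\ge K^{-2}\Big(1-\frac{\delta}{f(p)}\Big)-\Gamma^{-2}.
\]
\end{lemma}

Let $\tilde p$ be the sum of the vectors $\theta a$ added so far, so that $p_j=\min\{1,\tilde p_j\}$. Define the potential
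\[
\Phi:=\sum_j\min\{\tilde p_j,(1+\theta)q_j\}\le(1+\theta)m .
\]
Write $\theta X_t$ for its increase at stage $t$, so that $X_t\in[0,1]$. For $j\in B$ we have $\tilde p_j=p_j<q_j$. An update by $a$ therefore has $X_t\ge\sum_{j\in B}\min\{a_j,q_j\}$.

Let $I_t$ indicate that stage $t$ is reached, that its density has $f(p)>\varepsilon/4$, and that it ends in an update. Given the past and the pattern of passes and failures in the stage, the first failed trial is distributed as a trial conditioned on failure. So Lemma~\ref{lem:couple} gives $\E[X_t\mid\text{past},I_t=1]\ge\mu$. By convexity and the inequality $1-\exp(-\theta)\ge\theta/(1+\theta)$,
\[
\E[\exp(-\theta X_t)\mid\text{past},I_t=1]\le1-(1-\exp(-\theta))\mu\le\exp(-\lambda),\qquad\lambda:=\frac{\theta\mu}{1+\theta}.
\]
Thus $\exp\big(\sum_{s\le t}I_s(\lambda-\theta X_s)\big)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it never exceeds $2/\xi$, with probability at least $1-\xi/2$. On that event,
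\[
\lambda\sum_tI_t\le(1+\theta)m+\log(2/\xi).
\]
On the event of Lemma~\ref{lem:stop}, every update has $I_t=1$. When both events hold, there are at most $M/\theta$ updates, each adds at most $\theta$ to $\|p\|_1$, and the output has $f(p)\le\varepsilon$. This proves Theorem~\ref{thm:general}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Draw a Poisson number $N$ of indices from $\pi$, with $\E N=2m$. The counts $N_j$ are independent Poisson variables with means $2m\pi_j$. Let $W_j=N_j/(2m\pi_j)$, or $W_j=0$ if $\pi_j=0$. Then $\E W_j\le1$ and $\sum_j\Prob(W_j>0)\le2m$.

The Poisson tail bound gives $\Prob(N<m)\le\exp(-m/4)\le\varepsilon/32$. If $N\ge m$ and the first $m$ draws satisfy the assumed lower bound, then \eqref{eq:bench} holds with $K^{-2}=\frac12\cdot\frac49$. We may therefore apply Theorem~\ref{thm:density} with $\delta=\varepsilon/16$ and $\mu=\frac29\cdot\frac34-\frac19=\frac1{18}$. The error bound follows from Remark~\ref{rmk:recovery} with $e=Fx^\perp+\eta$.
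\end{proof}

\section{Proof of the Lower Bounds}

\begin{lemma}[Hiding a Random Subset]\label{lem:hide}
Let $\V$ be a random nonempty subset of a finite set $\V_0$, with $\Prob(v\notin\V)\le\zeta$ for every $v\in\V_0$. Run a $T$-query learner on $\V_0$ and on $\V$ with the same internal randomness, obtaining masks $S_0$ and $S$. Let $v_0\in\V_0$ be a function of $S_0$ and of a random signal $x$, where $x$ and the internal randomness are jointly independent of $\V$. Then, with probability at least $1-(T+1)\zeta$, we have $S=S_0$ and $v_0\in\V$.
\end{lemma}

\begin{lemma}[Hat Functions]\label{lem:hat}
The functions $\psi_i(z):=\sigma(|z_2|-|z_1-iz_2|)$, $i\in[N]$, are linear combinations of $N+2$ bias-free ReLU units on $\R^2$. At most two of them are nonzero at any point. For any vectors $y_1,\dots,y_N$, the range of $\sum_i\psi_iy_i$ is $\bigcup_{i=0}^N\operatorname{cone}(y_i,y_{i+1})$, where $y_0=y_{N+1}=0$.
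\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
We construct vectors in $[0,1]^{n'}$ that are measured coordinate by coordinate, and pass to the DFT at the end.

\emph{The vectors.} Fix a linear map $g:\mathbb F_2^R\to\mathbb F_2^{8R}$ that sends every nonzero vector to a word with at least $2R$ ones. One exists because, by Hoeffding's inequality, a random linear map fails with probability at most $2^R\exp(-R)<1$.

Consider the complete $R$-ary tree of depth $L$. A \emph{labelling} gives each node a bit, such that the bit of an internal node $w$ is $1$ exactly when the vector $y_w\in\mathbb F_2^R$ of its children's bits is nonzero. An \emph{address} is an integer $a\in\{0,\dots,R^{L+1}-1\}$. An address and a labelling define a vector with four groups of coordinates.
\begin{itemize}
\item The \emph{address coordinates} hold the binary digits of $a$.
\item There are $R^{L+1}$ \emph{top coordinates}. The one numbered $a$ holds the bit of the root, and the others are zero.
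\item Each internal node $w$ of depth $i$ owns $R^{L-i}$ \emph{blocks} of $8R$ coordinates. Its \emph{active} block, numbered $a\bmod R^{L-i}$, holds $K^{-i-1}g(y_w)$, with $g(y_w)$ read as a real vector. Its other blocks are zero.
\item Each leaf owns one coordinate, which holds $K^{-L-1}$ times its bit.
\end{itemize}
Let $\V_0$ be the set of these vectors. There are $LR^L$ blocks, so $n'\le CLR^{L+1}$. Let $x_a$ be the vector with address $a$ and the zero labelling, and let $\D$ be uniform on the $x_a$.

Let $H\subseteq[8R]$ consist of $s:=\lceil4\log(4(T+1)R^L)\rceil$ independent uniform positions. Let $\V$ contain the vectors of $\V_0$ for which $g(y_w)_H\ne0$ whenever $y_w\ne0$. Every $x_a$ lies in $\V$. There are at most $R^L$ internal nodes, so each vector of $\V_0$ is excluded with probability at most
\[
\zeta:=R^L(3/4)^s\le\frac1{4(T+1)}.
\]

\emph{A small stable mask.} Let $\Omega$ consist of the address coordinates, the leaf coordinates, and the positions $H$ in every block. Then $|\Omega|\le4sLR^L$. We claim that, for every $H$,
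\begin{equation}\label{eq:lebesgue}
\|v-v'\|_\infty\le K\|(v-v')_\Omega\|_\infty\qquad\text{for all }v,v'\in\V .
\end{equation}
This is clear if the addresses differ. Otherwise, assume $v\ne v'$, and let $w$ be a node of smallest depth $i$ at which the labellings differ. The top coordinates depend only on the root bit. The blocks at depth $j$ depend only on bits at depth $j+1$, and have entries in $\{0,K^{-j-1}\}$. Hence $\|v-v'\|_\infty\le K^{-i}$.

If $w$ is a leaf, its coordinate differs by $K^{-i-1}$. If $w$ is internal, its active block is zero in one vector, and is nonzero somewhere on $H$ in the other. In both cases $\|(v-v')_\Omega\|_\infty\ge K^{-i-1}$, which proves \eqref{eq:lebesgue}. Decoding to a nearest point of $\V$ in the $\ell_\infty$ norm on $\Omega$ is therefore $2K$-stable.

\emph{Confusable vectors in $\V_0$.} Fix a mask $S_0$ with $|S_0|\le R^{L+1}/4$. For an address $a$, let $c_w$ be the number of coordinates of $S_0$ in the active block of $w$. Let $c_{\rm top}$ indicate that top coordinate $a$ is in $S_0$. Define $\lambda_w=0$ at the leaves, and
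\[
\lambda_w:=\frac1R\Big(c_w+\sum_{w'\text{ child of }w}\lambda_{w'}\Big)
\]
at internal nodes. A sampled block coordinate at depth $i$ is active for a fraction $R^{i-L}$ of the addresses, and then adds $R^{-i-1}$ to $\lambda_{\rm root}$. So the mean of $c_{\rm top}+\lambda_{\rm root}$ over $a$ is at most $|S_0|/R^{L+1}\le1/4$. For at least three quarters of the addresses, we thus have $c_{\rm top}=0$ and $\lambda_{\rm root}<1$.

For such an address, we label the tree from the top down so that every node with bit $1$ has $\lambda_w<1$. Give the root the bit $1$. At an internal node $w$ with bit $1$, require that $g(y_w)$ vanish at the $c_w$ sampled positions, and that $y_w$ vanish at every child with $\lambda_{w'}\ge1$. These are at most $R\lambda_w<R$ homogeneous linear equations over $\mathbb F_2$, so we can choose a nonzero solution $y_w$. Below a node with bit $0$, set all bits to $0$.

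The resulting $v_0\in\V_0$ differs from $x_a$ by $1$ in a top coordinate. On $S_0$ it differs from $x_a$ only at leaf coordinates. Hence
\[
\|v_0-x_a\|_\infty=1\ge K^{L+1}\|(v_0-x_a)_{S_0}\|_\infty .
\]

\emph{Conclusion.} Let $S_0$ be the learner's output on $\V_0$, and put $v_0=x_a$ whenever the construction does not apply. By Lemma~\ref{lem:hide}, with probability at least $3/4-1/4$, either $|S|>R^{L+1}/4$, or $S=S_0$ and the constructed $v_0$ lies in $\V$. By averaging, the same holds for some fixed $H$.

Finally, take $n=2n'+1$, and map a vector $v$ to the signal whose DFT equals $v_j/\sqrt n$ at the frequencies $\pm j$ and vanishes at frequency $0$. This signal is real and lies in the unit ball. Sampling $j$ or $-j$ reveals the same coordinate, and all $\ell_\infty$ norms are scaled by $n^{-1/2}$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
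\emph{Part 1.} Let $\V_0$ consist of $0$ and the indicator vectors $\mathbf 1_J$ with $|J|\ge cn$. Let $\Omega$ be a uniformly random set of size $\lceil(K^{-2}+c)n\rceil$. Let $\V$ consist of $0$ and the $\mathbf 1_J\in\V_0$ with $|J\cap\Omega|\ge K^{-2}|J|$. Then $W=\mathbf 1_\Omega$ satisfies \eqref{eq:bench} at $x=0$. By Hoeffding's inequality for sampling without replacement, each point of $\V_0$ is excluded with probability at most $\exp(-2c^3n)$.

If $|S_0|\le(1-c)n$, let $v_0$ be the indicator of the complement of $S_0$, which lies in $\V_0$ and vanishes on $S_0$. Otherwise let $v_0=0$. Apply Lemma~\ref{lem:hide} and fix $\Omega$ by averaging.

\emph{Part 2.} Let the edges be $E_1,\dots,E_N$. Use two \emph{tag} coordinates and one coordinate per vertex, and let $t_i:=4Nr\,(1,i)\in\R^2$. Apply Lemma~\ref{lem:hat} to the sequence $(t_1,0),(t_1,\mathbf 1_{E_1}),0,(t_2,0),(t_2,\mathbf 1_{E_2}),0,\dots$, and pad with zero coordinates so that $n\ge3N+2$. This gives a $(2,2,n)$-generative network with range
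\[
\V=\{(at_i,\,b\mathbf 1_{E_i}):\ i\in[N],\ 0\le b\le a\}.
\]
An injective mask separates $(t_i,0)$ from $(t_i,\mathbf 1_{E_i})$, so it meets every edge.

Conversely, let $\Omega$ consist of the tag coordinates and a minimum vertex cover. Let $w=(at_i,b\mathbf 1_{E_i})-(a't_{i'},b'\mathbf 1_{E_{i'}})$, with tag part $y\in\R^2$. If $i=i'$, then $\|w_\Omega\|_2^2\ge\|y\|_2^2+(b-b')^2\ge\|w\|_2^2/r$. If $i\ne i'$, then $y_2-i'y_1=4Nra(i-i')$, so $a\le\|y\|_2/(2r)$, and likewise for $a'$. The vertex part of $w$ then has norm at most $\sqrt r(a+a')\le\|y\|_2$. Hence $\|w\|_2^2\le2\|y\|_2^2\le r\|w_\Omega\|_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $N=\lceil n/2\rceil-3$. For $i\in[N+2]$, let $\varphi_i\in\R^n$ be the unit cosine vector of frequency $i$, whose DFT equals $1/\sqrt2$ at $\pm i$ and vanishes elsewhere. Define
\[
G(z):=z_1\varphi_{N+1}+Nz_2\varphi_{N+2}+\frac14\sum_{i=1}^N\psi_i(z)\varphi_i .
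\]
By Lemma~\ref{lem:hat} and the identity $t=\sigma(t)-\sigma(-t)$, this network needs at most $N+6\le n$ hidden units. Let $\Omega=\{\pm(N+1),\pm(N+2)\}$.

For $w=G(z)-G(z')$, put $y=(z_1-z_1',N(z_2-z_2'))$, so that $\|(Fw)_\Omega\|_2=\|y\|_2$. We have $|\psi_i(z)-\psi_i(z')|\le|y_1|+2|y_2|\le\sqrt5\|y\|_2$, and at most four of these differences are nonzero. Thus $\|w\|_2^2\le(1+\frac{20}{16})\|y\|_2^2=\frac94\|y\|_2^2$, which proves the first claim.

For $i\in[N]$, take $z=(i,1)$ and $z'=(i+1,1)$. Then $\|w\|_2\le3/2$ and $\langle w,\varphi_i\rangle=1/4$, so $\alpha_{\pm i}^2\ge1/72$. It follows that $\|\alpha\|_2^2\ge N/36$. Since $\alpha_j\le1$, each row is drawn with probability at most $36/N$. A signal in $\V$ has at most eight nonzero Fourier coefficients, so $N/576$ or fewer draws miss them all with probability at least $1/2$.
\end{proof}

\section{Proof of the Lemmas}\label{sec:lemmas}

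\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Given the past, the number of failures at stage $t$ is binomial with parameters $\ell_t$ and $f(p)$. We use the Chernoff bounds. If $f(p)>\varepsilon$, this number is below $\varepsilon\ell_t/2$ with probability at most $\exp(-\varepsilon\ell_t/8)$. If $f(p)\le\varepsilon/4$, it is at least $\varepsilon\ell_t/2$ with probability at most $\exp(-\varepsilon\ell_t/12)$. Both bounds are at most $\xi/(4t^2)$, and $\sum_t\xi/(4t^2)<\xi/2$.
\end{proof}

The next two proofs share a rounding step. Let $u=F(v-x)\ne0$ with $v,x\in\V$, and write $\tau_i=\tau(u)\Lambda^{-i}$. Define $u^{(i)}$ to be zero outside $J_{i+1}(u)$. On $J_{i+1}(u)$, obtain it by rounding the real and imaginary parts of $u$ toward zero to multiples of $\tau_{i+1}$. Then $Fx+u^{(i)}=Fv+e$ with $\|e\|_\infty\le\sqrt2\,\tau_{i+1}$. Since $\sqrt2K\tau_{i+1}<\tau_i/8$, Definition~\ref{def:scheme} shows that, with probability at least $3/4$,
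\begin{equation}\label{eq:decode}
\big\|F\big(\Psi((Fx+u^{(i)})_\Omega)-v\big)\big\|_\infty<\tau_i/8 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:seen}]
With probability at least $1/2$, both \eqref{eq:decode} with $i=0$ and the identity $\Psi((Fx)_\Omega)=x$ hold. Since $\|F(v-x)\|_\infty>\tau_0/2$, the two outputs of $\Psi$ then differ. So do its two inputs, which means that $\Omega$ meets $J_1(u)$. Hence $q(J_1(u))=\E|\Omega\cap J_1(u)|\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $P\subseteq\mathcal U(\tau,i,h)$ be a finite set whose pairwise $\ell_\infty$ distances exceed $\tau_i/4$. For each $u\in P$, Markov's inequality gives $|\Omega\cap J_{i+1}(u)|\le4h$ with probability at least $3/4$. This bound and \eqref{eq:decode} hold together with probability at least $1/2$. We can therefore fix one realization of $(\Omega,\Psi)$ for which both hold on a subset $P'$ with $|P'|\ge|P|/2$.

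The map $u\mapsto(u^{(i)})_\Omega$ is injective on $P'$. Indeed, two points with the same image give the same output of $\Psi$, so by \eqref{eq:decode} they are less than $\tau_i/4$ apart. Each image has at most $4h$ nonzero entries. These lie in a fixed set of at most $Q$ values, which includes zero. Listing $4h$ positions with their values shows that there are at most $(nQ)^{4h}$ images, so $|P|\le2(nQ)^{4h}$. A set $P$ of maximal size is the required net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The case $i=0$ is trivial. If $u$ satisfies \eqref{eq:fail}, then $\rho<\|u\|_\infty\le2$. So $\tau(u)$ is one of at most $N:=\log_2(4/\rho)$ powers of two. For each of these values $\tau$, each $i\in[L]$ and each $h\ge1$, fix a net from Lemma~\ref{lem:count}. To each net point $\bar u$, attach the set $\bar J:=\{j:|\bar u_j|>\tau_i/2\}$. These sets do not depend on $S$, and $\Prob(S\cap\bar J=\emptyset)\le\exp(-p(\bar J))$. The probability that $S$ misses one of them with $p(\bar J)>\beta_0h$ is therefore at most
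\[
NL\sum_{h\ge1}2(nQ)^{4h}\exp(-\beta_0h)=2NL\sum_{h\ge1}\Big(\frac{\zeta}{4NL}\Big)^h\le\zeta .
\]
Suppose that this does not happen. Let $u$ satisfy \eqref{eq:fail}, let $i\in[L]$, and set $h=\lceil q(J_{i+1}(u))\rceil$. Lemma~\ref{lem:seen} gives $1\le h\le2q(J_{i+1}(u))$. Choose $\bar u$ in the net of $\mathcal U(\tau(u),i,h)$ with $\|u-\bar u\|_\infty\le\tau_i/4$. Then
\[
J_i(u)\subseteq\bar J\subseteq\{j:|u_j|>\tau_i/4\}.
\]
The last set is disjoint from $S$, since $\|u_S\|_\infty<\tau_L/4$. It follows that $p(J_i(u))\le p(\bar J)\le\beta_0h\le2\beta_0q(J_{i+1}(u))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
We construct the competitor's weights on the same probability space as the trial. All auxiliary variables are independent of each other and of the trial. If $q_j=0$, set $W_j=0$. For $j\in B$, draw $W_j$ afresh. For every other $j$, we have $p_j\ge q_j>0$, and we set
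\[
W_j=\mathbf 1\{j\in S\}\,\chi_jY_j .
\]
Here $\chi_j$ is Bernoulli with mean $q_j/p_j$, and $Y_j$ has the law of the competitor's $j$th weight conditioned to be positive. In particular, $\E Y_j\le1/q_j$. The indicators of $S$ are independent of each other and of $x$, so $(x,W)$ has the law assumed in the theorem. Thus the event $\mathcal G$ that \eqref{eq:genbench} holds satisfies $\Prob(\mathcal G\mid\text{failure})\ge1-\delta/f(p)$.

Let $\kappa=K^{-2}\le1$. If the trial fails and $\mathcal G$ holds, then $\sum_jW_ja_j\ge\kappa$, and so $\sum_j\min\{W_ja_j,\kappa\}\ge\kappa$. Therefore
\begin{equation}\label{eq:lower}
\E\Big[\sum_j\min\{W_ja_j,\kappa\}\ \Big|\ \text{failure}\Big]\ge\kappa\Big(1-\frac\delta{f(p)}\Big).
\end{equation}
For an upper bound, condition on the whole of a failed trial, which fixes $S$ and $a$. By \eqref{eq:genfail}, the indices outside $B$ contribute at most $\sum_{j\in S}a_j/p_j<\Gamma^{-2}$ in expectation. For $j\in B$, the weight $W_j$ is independent of the trial, so this index contributes at most
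\[
\min\{a_j\E W_j,\ \kappa\,\Prob(W_j>0)\}\le\min\{a_j,q_j\}.
\]
Averaging over failed trials and comparing with \eqref{eq:lower} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
The answers in the run on $\V_0$, together with $v_0$, are at most $T+1$ points that are independent of $\V$. They all lie in $\V$ with probability at least $1-(T+1)\zeta$. If the first minimizer of a function on $\V_0$ lies in $\V$, then it is also the first minimizer on $\V$. On this event the two runs agree, by induction on the queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hat}]
For real $a,b$ we have $\sigma(a+b)-2\sigma(a)+\sigma(a-b)=\sigma(|b|-|a|)$. Taking $a=z_1-iz_2$ and $b=z_2$ expresses each $\psi_i$ through the units $\sigma(z_1-jz_2)$, $0\le j\le N+1$. If $z_2=0$, every $\psi_i$ vanishes. Otherwise $\psi_i(z)=|z_2|\,\sigma(1-|z_1/z_2-i|)$. So $\sum_i\psi_i(z)y_i$ is $|z_2|$ times the piecewise linear interpolant of $y_0,\dots,y_{N+1}$, extended by zero and evaluated at $z_1/z_2$. The remaining claims follow.
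\end{proof}

\end{document}
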